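\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\AoI}{\overline{\Delta}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Age in Gateway Based Update Systems:\\ Additive Guarantees Against All Causal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gateway uses one channel both to poll $n$ sensors and to forward their updates to a monitor. For independent and identically distributed (iid) sensor transmission times, Banik, Kaul and Sujit proved that maximum age first (MAF) polling is optimal among policies that forward after a fixed number $s$ of polls. We give guarantees against all causal policies, including those that idle or decide adaptively when to forward. All transmission times are assumed independent, with finite second moments.

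For equally weighted iid sensors with a finite third moment, and distributions that do not vary with $n$, we determine the minimum average age up to an additive $O(n^{-1/2})$. MAF with a square root choice of $s$ attains it to this accuracy, and this order is the best possible for a fixed $s$. For non-identical sensors with arbitrary positive weights, we give a closed form lower bound and an explicit policy that exceeds it by an explicit additive term. If the mean transmission times are bounded away from zero, the second moments are bounded, and the weights are within a constant factor of each other, this term is $O(1)$, while the age is of order $n$.
\end{abstract}

\section{Introduction}
Sensors often reach a remote monitor through a gateway that cannot listen and transmit at once. Such a gateway collects several updates and forwards them together. Large batches let the collected updates grow stale. Small batches spend channel time on forwarding, which delays the next poll of every sensor. To keep the monitor's information fresh, the gateway has to choose both whom to poll and when to forward.

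Banik, Kaul and Sujit~\cite{BKS} posed the problem of minimizing the average age at the monitor over all causal policies. They then restricted it to the class $M^{(s)}$ of policies that forward after every $s$ polls. Their main theorem says that maximum age first (MAF) polling is optimal within $M^{(s)}$ when sensor transmission times are iid. They also proposed two heuristics: a value of $s$ proportional to $\sqrt n$, and a polling rule for non-identical sensors. Neither was compared with the unrestricted optimum.

In this work we remove both restrictions, at the price of an additive error. For iid sensors with a finite third moment, Theorem~\ref{thm:hom} shows that no causal policy improves on the square root heuristic by more than $O(n^{-1/2})$. The age itself is of order $n$. Corollary~\ref{cor:tight} shows that this rate is sharp, so a fixed batch size need not be exactly optimal. For non-identical sensors, Theorem~\ref{thm:het} gives an explicit policy and a lower bound. When the sensors' parameters are bounded and comparable, these differ by $O(1)$, which determines both the order $n$ and the order $\sqrt n$ terms of the minimum age. We do not find an exactly optimal policy for finite $n$.

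Most related work has no gateway. MAF is optimal in symmetric single-hop systems~\cite{Kadota,Bedewy}. Bedewy et al.~\cite{Bedewy} prove this for every rule for choosing sampling times, and part (a) of Theorem~\ref{thm:hom} is a direct adaptation of their separation principle. Cyclic schedulers~\cite{Akar} and index heuristics~\cite{Mukherjee} have been developed for heterogeneous single-hop systems. Song et al.~\cite{Song} solve a symmetric slotted relay problem, but their relay receives and transmits simultaneously, so forwarding takes no time from polling. A trade-off like ours arises for the UAV in~\cite{Gao}, which uses reinforcement learning and evaluates several forwarding rules. We know of no earlier guarantee against all causal policies for the model of~\cite{BKS}.

Several of our ingredients are borrowed. The leading term in Theorem~\ref{thm:het}, and the polling frequencies behind it, are the square root rule of broadcast scheduling~\cite{AmmarWong,Vaidya}. The order within a batch is Smith's rule~\cite{Smith}; see~\cite{Kuo} for another link between age and job scheduling. Interleaving periodic schedules by independent random offsets comes from work on recharging bandits~\cite{IK,PCS}. One step in the proof of Theorem~\ref{thm:hom} uses the relative value function of a fixed policy, as in policy iteration~\cite{Puterman}. Our contributions are the two lower bounds and the analysis that matches them.

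Section~\ref{sec:model} describes the model and Section~\ref{sec:age} gives expressions for the average age. Section~\ref{sec:policy} states the results, first for identical and then for non-identical sensors. Section~\ref{sec:end} closes with an example. The longer proofs are in the appendices.

\section{Problem Formulation}
\label{sec:model}
There are sensors $1,\ldots,n$, a gateway, and a monitor. A \emph{poll} of sensor $i$ brings to the gateway an update whose timestamp is the time at which the poll starts. A \emph{send} delivers to the monitor, when it ends, all updates held by the gateway. Transmissions neither overlap nor get interrupted. A poll of sensor $i$ takes a time distributed as $X_i$, and a send takes a time distributed as $X_0$. These times are positive and mutually independent. Throughout, $\E X_a^2<\infty$ and $\mu_a=\E X_a$ for $0\le a\le n$. A \emph{batch} consists of a send and the polls made since the preceding send.

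Let $\Pi$ be the set of all causal policies. They may use the whole history, randomize, and idle between transmissions. They learn the duration of a transmission only when it ends. This set contains all the policies considered in~\cite{BKS}. The subset $M^{(s)}$ consists of those that never idle and send after every $s$ polls.

The age $\Delta_i(t)$ is $t$ minus the newest timestamp of sensor $i$ at the monitor. All ages are zero at time $0$. Given weights $w_i>0$ that sum to one, let $\Delta(t)=\sum_iw_i\Delta_i(t)$, and define
\begin{equation}
\AoI^\pi=\E\left[\liminf_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt\right],\qquad \AoI^*=\inf_{\pi\in\Pi}\AoI^\pi .
\end{equation}
When $w_i=1/n$ and the limit exists, this is the age of information (AoI) of~\cite{BKS}. The limit exists almost surely for the policies whose AoI we bound from above. Our lower bounds hold for the $\liminf$ almost surely. By Fatou's lemma, they also hold if the expectation is taken first.

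\section{Average Age at the Monitor}
\label{sec:age}
Let $b_k$ be the time at which the $k$th send ends, $B_k=b_k-b_{k-1}$, and $A_k=\Delta(b_k)$. The area under $\Delta$ on $[b_k,b_{k+1})$ is $B_{k+1}A_k+B_{k+1}^2/2$. Suppose that $(A_k,B_{k+1})$ eventually coincides with a stationary sequence with integrable areas, and that $b_k/k$ tends almost surely to a constant $\ell>0$. By the ergodic theorem the time average of $\Delta$ converges, and
\begin{equation}
\AoI^\pi=\frac{\E[B_1A_0]+\E[B_1^2]/2}{\ell},
\label{eq:stat}
\end{equation}
where the expectations refer to the stationary sequence. To evaluate this we use the sum of an arithmetic progression. With $\{x\}$ the fractional part of $x$ and $\omega(x)=\{x\}(1-\{x\})$,
\begin{equation}
\sum_{k\ge0}(1-kf)^+=\frac1{2f}+\frac12+\frac f2\,\omega(1/f)\qquad(f>0).
\label{eq:sum}
\end{equation}

An arbitrary policy need not have a steady state, so the lower bounds need a different tool. Number all transmissions by $e=1,2,\ldots$. Transmission $e$ has type $a_e\in\{0,\ldots,n\}$, start time $t_e$ and duration $D_e$. Call coefficients $c_e$ \emph{admissible} if $c_e$ is known when transmission $e$ starts and $|c_e|/(1+\Delta(t_e))$ is bounded by a constant. In the following lemma and its applications, $o(T)$ and $O(T)$ may depend on the network and the sample path.

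\begin{lemma}
\label{lem:avg}
Fix a policy and finitely many admissible sequences. On almost every path with $\alpha=\liminf_TT^{-1}\int_0^T\Delta<\infty$, there is a sequence of send completion times $T\to\infty$ along which the following hold. We have $\int_0^T\Delta\le\alpha T+o(T)$ and $\max_i\Delta_i(T)=o(T)$. The number $N$ of transmissions completed by $T$ is $O(T)$. For each of the admissible sequences,
\begin{equation}
\sum_{e\le N}c_e(D_e-\mu_{a_e})=o(T),\qquad\text{and also}\qquad \sum_{e\le N}\mu_{a_e}\le T+o(T).
\label{eq:wald}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:avg}. We now use the lemma to bound the area poll by poll. Let the $m$th poll be of sensor $i_m$. Let $Y_m$ be the time between its start and the start of the previous poll of that sensor, or time $0$ if there was none. Let $\tau_m$ be the sum of the \emph{mean} durations of poll $m$ and all later transmissions in its batch, including the send.

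At any time, $\Delta_i$ equals the time since the latest poll of $i$ started, plus the sum of $Y_m$ over the polls of $i$ that have started but are undelivered. The first part contributes an area $Y_m^2/2$ for each poll. During transmission $e$, the weighted sum of the second parts is a constant $c_e\in[0,\Delta(t_e)]$ that is known at $t_e$. Hence~\eqref{eq:wald} gives
\begin{equation}
\int_0^T\Delta\ \ge\ \sum_mw_{i_m}\left(\frac{Y_m^2}2+Y_m\tau_m\right)-o(T),\qquad \sum_{m:\,i_m=i}Y_m=T-o(T),
\label{eq:area}
\end{equation}
where the sums are over the polls made before $T$.

\section{Poll a Batch Then Send To Monitor}
\label{sec:policy}
\subsection{Homogeneous Transmission Lengths}
Let $w_i=1/n$, and let every $X_i$, $i\ge1$, be distributed as $X$, with mean $\mu$. The MAF rule polls a sensor whose timestamp at the gateway is oldest. It therefore visits the sensors in round robin order. Define
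\begin{equation}
s_0=\sqrt{n\mu_0/\mu},\qquad \lambda_n=\frac{n\mu}2+\sqrt{n\mu\mu_0}+\mu_0+\frac{\E X^2}{2\mu},
\end{equation}
and let $\hat s$ be a positive integer nearest to $s_0$. This is the heuristic batch size of~\cite{BKS}. Write $\AoI_s$ for the AoI of the MAF policy in $M^{(s)}$.

\begin{theorem}
\label{thm:hom}
Assume equal weights and iid sensor transmission times.

(a) For every $\pi\in\Pi$ there is a policy that polls by MAF and, under a coupling, sends and idles at the same times as $\pi$. At all times and for every $j$, its $j$th largest age at the monitor is at most that of $\pi$.

(b) If $\E X^3<\infty$, there is a constant $C$, depending only on the distributions of $X$ and $X_0$, such that for every $n$
\begin{equation}
\lambda_n-\frac C{\sqrt n}\ \le\ \AoI^*\ \le\ \AoI_{\hat s}\ \le\ \lambda_n+\frac C{\sqrt n}.
\label{eq:hom}
\end{equation}
\end{theorem}

\begin{corollary}
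\label{cor:tight}
Under the assumptions of Theorem~\ref{thm:hom}(b), restricting the gateway to $\bigcup_sM^{(s)}$ increases the minimum AoI by $O(n^{-1/2})$. This order cannot be improved in general. If $X=1$, $X_0=3/4$ and $n=3j^2$ with $j$ odd, the increase is at least $(1-o(1))/(24j)$ as $j\to\infty$.
\end{corollary}

The proofs are in Appendices~\ref{app:hom} and~\ref{app:cor}. Taking $\pi\in M^{(s)}$ in part (a) recovers the theorem of~\cite{BKS}. The main new assertion is the first inequality in~\eqref{eq:hom}.

The last inequality is a calculation of the kind made in~\cite{BKS}, and we give it here. When a send ends, the monitor holds the last $n$ polls. A transmission that has been followed by $x$ polls counts towards the ages of a fraction $(1-x/n)^+$ of the sensors. So $\E A_0=\mu(n+1)/2+\mu_0\sum_{k\ge0}(1-ks/n)^+$. Since $B_1$ is independent of $A_0$, equations~\eqref{eq:stat} and~\eqref{eq:sum} yield
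\begin{equation}
\AoI_s=\lambda_n+\frac{\mu(s-s_0)^2}{2s}+\frac{\mu_0s}{2n}\,\omega(n/s)+\left(\frac{s\Var X+\Var X_0}{2(s\mu+\mu_0)}-\frac{\Var X}{2\mu}\right).
\label{eq:polls}
\end{equation}
At $s=\hat s$, each of the last three terms is $O(n^{-1/2})$.

\subsection{Heterogeneous Transmission Lengths}
Now allow arbitrary weights and distributions. Put $r_i=\sqrt{w_i/\mu_i}$ and $v_i=\sqrt{w_i\mu_i}$, and label the sensors so that $r_1\ge\cdots\ge r_n$. Define
\begin{equation}
S=\sum_{i=1}^nv_i,\qquad \gamma=\frac1S\sum_{i,j=1}^nv_iv_j\min(r_i,r_j),\qquad \nu=\max_{0\le a\le n}\frac{\E X_a^2}{\mu_a},\qquad \chi=\frac{r_1}{r_n}.
\end{equation}
Since $\sum_iv_ir_i=1$, we have $Sr_n\le\gamma\le1$.

The \emph{offset policy} is as follows. Set $\theta=\sqrt{\mu_0/\gamma}$ and $f_i=\min(1,\theta r_i)$. At time $0$, draw $U_1,\ldots,U_n$ independently and uniformly from $[0,1)$. Batch $k$ contains sensor $i$ if
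\begin{equation}
I_{i,k}=\lfloor kf_i+U_i\rfloor-\lfloor(k-1)f_i+U_i\rfloor
\end{equation}
equals one. The gateway polls the sensors of the batch in decreasing order of index and then sends, even if the batch is empty. This policy uses only the weights and the means, and it never looks at the ages.

\begin{theorem}
\label{thm:het}
For every $n$, all positive weights, and all transmission time distributions with finite second moments,
\begin{equation}
\frac{S^2}2+S\sqrt{\gamma\mu_0}+\frac{3\mu_0}4\ \le\ \AoI^*\ \le\ \AoI^{\rm offset}\ \le\ \frac{S^2}2+S\sqrt{\gamma\mu_0}+5\nu+\frac{\chi\mu_0}8 .
\label{eq:het}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:het}. The gap is bounded independently of $n$ whenever $\nu$ and $\chi$ are. For the equal weights of~\cite{BKS},
\[
S^2=\frac1n\Big(\sum_{i=1}^n\sqrt{\mu_i}\Big)^2,\qquad \gamma=\frac{\sum_{i,j=1}^n\min(\sqrt{\mu_i},\sqrt{\mu_j})}{n\sum_{i=1}^n\sqrt{\mu_i}},\qquad \chi=\max_{i,j\ge1}\sqrt{\mu_i/\mu_j}.
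\]
Thus $\gamma$ is one minus the Gini coefficient of the numbers $\sqrt{\mu_i}$, and each batch polls its slowest sensors first.

\section{An Example and Conclusions}
\label{sec:end}
Take equal weights and $\mu_0=1$. Let half of the sensors have mean $1$ and half have mean $9$, with bounded second moments. Then $S^2=4n$ and $\gamma=3/4$, so
\[
\AoI^*=2n+\sqrt{3n}+O(1).
\]
Under MAF with any forwarding rule, each sensor is polled at most $T/(5n)+o(T)$ times by time $T$. By~\eqref{eq:area} and the Cauchy--Schwarz inequality, its AoI is at least $5n/2$. So MAF loses order $n$ here, while the offset policy loses $O(1)$.

In both theorems, a schedule that ignores the observed transmission times comes within the stated error of the optimum. Two questions remain open. One is the constant term of $\AoI^*$ for non-identical sensors. The other is the case of very large $\chi$, where the gap in~\eqref{eq:het} can exceed the term $S\sqrt{\gamma\mu_0}$.

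\appendices
\section{Proof of Lemma~\ref{lem:avg}}
\label{app:avg}
Choose times $T'\to\infty$ along which the time average tends to $\alpha$. Ages start at zero and grow at unit rate, so $w_i\Delta_i(t)^2/2\le\int_0^t\Delta$. Thus all ages up to time $T'$ are $O(\sqrt{T'})$. Let $T$ be the last send completion time up to $T'$. Then $T'-T\le\Delta_1(T')$, so $T/T'\to1$. This proves the assertions about the area and the ages.

We use the martingale strong law~\cite{HH}. Suppose the terms of a sum have zero conditional means, and finite conditional variances whose partial sums are $V_N$. Then almost surely the sum converges if $V_N$ stays bounded, and is $o(V_N^{2/3})$ otherwise.

Put $\Sigma=\sum_{e\le N}(1+\Delta(t_e))$. For admissible coefficients, $V_N=O(\sqrt T\,\Sigma)$, and hence
\[
\sum_{e\le N}c_e(D_e-\mu_{a_e})=o(T^{1/3}\Sigma^{2/3})=o(T+\Sigma).
\]
Apply this with $c_e=1+\Delta(t_e)$. The age does not fall during a transmission, so $\sum_{e\le N}c_eD_e\le T+\int_0^T\Delta=O(T)$. Therefore $\Sigma\min_a\mu_a\le O(T)+o(T+\Sigma)$, which gives $N\le\Sigma=O(T)$. The first part of~\eqref{eq:wald} follows. Taking $c_e=1$ gives the second.\hfill$\square$

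\section{Proof of Theorem~\ref{thm:hom}}
\label{app:hom}
\begin{proof}[Proof of part (a)]
Run $\pi$ in simulation, feeding it the observed durations. Send and idle when it does, but replace its polls by round robin polls. This is a causal policy. The simulation has the law of $\pi$ because all sensors have the same distribution. Under $\pi$, the monitor's timestamps are start times of distinct delivered polls, or zeros. Under round robin they are the start times of the latest $n$ delivered polls, padded with zeros if there are fewer. The ordered ages compare as claimed.
\end{proof}

It remains to prove the first inequality in~\eqref{eq:hom}. By part (a), we may assume round robin polling. A send with no new update can be replaced by an idle period with the same distribution, so we may also assume that every batch contains a poll. It suffices to treat large $n$, since $C$ can then be enlarged.

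Write $s=\hat s$, $\lambda=\lambda_n$, $\ell=\mu s+\mu_0$ and $L=\lceil n/s\rceil$. Then $|s-s_0|\le1/2$, and $s$, $\ell$, $L$ are all of order $\sqrt n$. The letter $C$ denotes constants that depend only on the two distributions and may change from line to line.

We work along the sequence of times $T$ in Lemma~\ref{lem:avg}. Suppose that $P$ polls and $K$ sends are complete at $T$. Then $K\le P\le T/\mu+o(T)$. Let $p_k$ be the number of polls before the $k$th send, with $p_0=0$. Put $u_k=p_k-p_{k-1}\ge1$ and $d_k=|u_k-s|$. We measure departures from the batch size $s$ by the convex Huber function:
\[
\psi(d)=\begin{cases}d^2/2,&0\le d\le s,\\ sd-s^2/2,&d>s,\end{cases}\qquad\qquad \Psi=\sum_{k=1}^K\psi(d_k).
\]
Since $\min(d,s)^2\le2\psi(d)$, for all $\kappa>0$ and $y\ge0$ we have
\begin{equation}
y\min(d,s)\le\kappa\psi(d)+y^2/(2\kappa).
\label{eq:young}
\end{equation}

Call a quantity \emph{small} if, for every $\kappa>0$ and all $n\ge n_\kappa$, its absolute value is at most
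\[
\kappa\Psi+C_\kappa(K+T/s)+o(T).
\]
Here $n_\kappa$ and $C_\kappa$ may depend only on $\kappa$ and the two distributions. For example, $\sum_k(1+d_k)$ is small, because $d\le\kappa\psi(d)+1/(2\kappa)$ once $\kappa s\ge2$. We will show that departures from $s$ cost at least $\mu^2\Psi$, and that everything they can gain is small.

Let $\mu+\eps_m$ be the duration of the $m$th poll, and set $\eps_m=-\mu$ for $m\le0$. Let $Z_k$ be the duration of the $k$th send. For $0\le m\le P$, let $O_m$ be the total idle time before $T$ between polls $m$ and $m+1$. Define
\[
\phi(x)=\min\{1,(1-x/n)^+\},\qquad M(q)=\sum_{x\ge0}\phi(x)\eps_{q-x},\qquad \xi_q=\sum_{x=1}^n\eps_{q-x},\qquad G(q)=\frac{\mu(n+1)}2+M(q).
\]
Then $G(q)\ge0$, $n\mu+\xi_q\ge0$, and
\begin{equation}
M(q)-M(q-1)=\eps_q-\xi_q/n.
\label{eq:dM}
\end{equation}
We use the Marcinkiewicz--Zygmund inequality in the form $\|\sum_{m\ge1}a_m\eps_m\|_3\le C(\sum_ma_m^2)^{1/2}$ for deterministic $a_m$. In particular, $\|M(q)\|_3$ and $\|\xi_q\|_3$ are at most $C\sqrt n$. Such moment bounds will always refer to indices large enough that no $\eps_m$ with $m\le0$ occurs. The finitely many other indices contribute $o(T)$ to our sums.

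Suppose a transmission starts when $q$ polls are complete and $v$ of them are undelivered. The monitor holds polls $q-v-n+1,\ldots,q-v$, where nonpositive indices have timestamp zero. Any time elapsed between the starts of polls $m$ and $m+1$ enters $\Delta$ with weight $\phi(q-v-m)$. So $\Delta$ is a sum of weighted idle times, weighted send times and weighted poll times. By~\eqref{eq:dM}, the weighted poll times add up to
\begin{equation}
G(q-v)+\sum_{q-v<m\le q}(\mu+\eps_m)=G(q)+\frac1n\sum_{q-v<m\le q}(n\mu+\xi_m)\ \ge\ \frac{\mu(n+1)}2+\mu\bar v+\delta(q,v),
\label{eq:pollpart}
\end{equation}
where we dropped nonnegative terms and set
\[
\bar v=\min(v,2s),\qquad \delta(q,v)=M(q)+\frac1n\sum_{q-\bar v<m\le q}\xi_m .
\]

The integral of $\Delta-\lambda$ over transmission $e$ is $(\Delta(t_e)-\lambda)D_e+D_e^2/2$. By Lemma~\ref{lem:avg} and the strong law of large numbers, replacing $D_e$ and $D_e^2$ by their means changes the total by $o(T)$. Hence
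\begin{equation}
\int_0^T(\Delta-\lambda)\ \ge\ \Sigma_{\rm idle}+\Sigma_{\rm send}+\Sigma_{\rm mean}+\Sigma_{\rm noise}-o(T).
\label{eq:split}
\end{equation}
Here $\Sigma_{\rm idle}$ is the integral of $\Delta-\lambda$ over the idle periods, plus the contribution of the weighted idle times to $\sum_e\mu_{a_e}\Delta(t_e)$. With $\bar v_e$ the value of $\bar v$ at $t_e$, the other terms are
\begin{align*}
\Sigma_{\rm send}&=\sum_{j=1}^KZ_jF_j, & F_j&=\sum_{k=j+1}^K(\mu u_k+\mu_0)\,\phi(p_{k-1}-p_j),\\
\Sigma_{\rm noise}&=\sum_{k=1}^K\Phi(p_{k-1},u_k), & \Phi(p,u)&=\mu\sum_{v=0}^{u-1}\delta(p+v,v)+\mu_0\,\delta(p+u,u),
\end{align*}
and
\[
\Sigma_{\rm mean}=\sum_{e\le N}\left[\mu_{a_e}\left(\frac{\mu(n+1)}2+\mu\bar v_e-\lambda\right)+\frac{\E X_{a_e}^2}2\right].
\]

\begin{lemma}
\label{lem:idle}
For large $n$, $\Sigma_{\rm idle}\ge-CT/s-o(T)$.
\end{lemma}
\begin{proof}
While idling between polls $m$ and $m+1$, the age is at least $G(m)$ plus the elapsed part of $O_m$. So the integral over this idle time is at least $O_m(G(m)-\lambda)+O_m^2/2$.

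If $m\le P-n$, then $O_m$ has weight at least $\phi(x)$ at the start of poll $m+1+x$, for $0\le x<n$. This adds at least $O_m\mu(n+1)/2$. The $O_m$ with $m>P-n$ sum to at most $\max_i\Delta_i(T)=o(T)$, so we may add the same expression for them. Minimizing over each $O_m\ge0$ gives
\[
\Sigma_{\rm idle}\ge-\frac12\sum_{m=0}^P\left[\Big(\lambda-\frac{\mu(n+1)}2-G(m)\Big)^+\right]^2-o(T).
\]
For large $n$ we have $\lambda-\mu(n+1)/2\le2\mu s\le\mu n/4$. Each summand is therefore at most $4\mu^2s^2$, and it vanishes unless $|M(m)|>\mu n/4$. That event has probability at most $Cn^{-3/2}$, by Markov's inequality for the third moment. The ergodic theorem bounds the sum by $Cs^2n^{-3/2}P+o(T)\le CT/s+o(T)$.
\end{proof}

\begin{lemma}
\label{lem:mean}
$\Sigma_{\rm send}+\Sigma_{\rm mean}$ is at least $\mu^2\Psi$ minus a small quantity.
\end{lemma}
\begin{proof}
Fix $j\le K-n$, so that $p_j+n\le P$ and $j+L\le K$. Put $\bar d_j=L^{-1}\sum_{k=j+1}^{j+L}d_k$. For $k>j$, let $x_k$ be the length of $[p_{k-1},p_k]\cap[p_j,p_j+n]$. The function $\phi$ has slope $-1/n$ and integral $n/2$ on $[0,n]$. Hence
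\[
\sum_{k=j+1}^Ku_k\phi(p_{k-1}-p_j)\ \ge\ \frac n2+\frac1{2n}\sum_{k=j+1}^Kx_k^2 .
\]
The sum $y=x_{j+1}+\cdots+x_{j+L}=\min(n,p_{j+L}-p_j)$ is at least $n-L\bar d_j$. By Cauchy--Schwarz and $y^2\ge2ny-n^2$,
\[
\frac1{2n}\sum_kx_k^2\ \ge\ \frac{y^2}{2nL}\ \ge\ \frac n{2L}-\bar d_j\ \ge\ \frac{s_0}2-C-\bar d_j .
\]
Also $|p_{j+r}-p_j-rs|\le L\bar d_j$ for $r<L$. So~\eqref{eq:sum} gives
\[
\mu_0\sum_{r=0}^{L-1}\phi(p_{j+r}-p_j)\ \ge\ \mu_0\left(\frac n{2s}-\frac{L^2\bar d_j}n\right)\ \ge\ \frac{\mu s_0}2-C-C\bar d_j .
\]
Thus $F_j\ge\mu n/2+\mu s_0-C-C\bar d_j$. The first display also shows that $F_j\ge\mu n/2$. Together these give
\[
F_j\ge\mu n/2+\mu s_0-C-C\min(\bar d_j,s).
\]

By convexity, $\sum_{j\le K-n}\psi(\bar d_j)\le\Psi$. By the strong law, $\sum_{j\le K-n}Z_j=\mu_0K+o(T)$ and $\sum_{j\le K}Z_j^2\le CK+o(T)$. So~\eqref{eq:young} shows that $\sum_{j\le K-n}Z_j(1+\min(\bar d_j,s))$ is small. The terms of $\Sigma_{\rm send}$ with $j>K-n$ are nonnegative. Using $\mu_0n=\mu s_0^2$, we find that, up to a small quantity, $\Sigma_{\rm send}$ is at least
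\begin{equation}
K\left(\mu^2s_0^2/2+\mu\mu_0s_0\right).
\label{eq:share}
\end{equation}

Now take a batch of $u$ polls, and let $d=|u-s|$. A poll that starts with $v$ undelivered polls contributes exactly $\mu^2(\bar v+\frac12-s_0)-\mu\mu_0$ to $\Sigma_{\rm mean}$. The send contributes at least $-C(1+d)$. After adding its share of~\eqref{eq:share}, the batch contributes at least
\[
\mu^2\left[\frac{s_0^2}2+\sum_{v=0}^{u-1}\Big(\bar v+\frac12-s_0\Big)\right]-C(1+d).
\]
For $u\le2s$ the bracket equals $(u-s_0)^2/2$. Each further poll increases it by at least $s$. In both cases it is at least $\psi(d)-d/2$. Summing over the batches proves the lemma.
\end{proof}

The remaining term measures what a policy gains by reacting to the observed poll durations.

\begin{lemma}
\label{lem:noise}
$\Sigma_{\rm noise}$ is small.
\end{lemma}
\begin{proof}
For $x\ge0$ let $h(x)=\ell\sum_{r\ge0}\phi(x+rs)$, and put $H(q)=\sum_{x\ge0}h(x)\eps_{q-x}$. One can think of $H(q)$ as the future cost of past fluctuations if all later batches have size $s$. Define
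\[
Q(p,u)=\Phi(p,u)+H(p+u)-H(p)-(\mu_0+h(0))\sum_{m=1}^u\eps_{p+m}.
\]
The added terms telescope over the batches. Since $\sum_{m=1}^P\eps_m$ and $\max_{m\le P+s}|\eps_m|$ are $o(T)$,
\[
\Sigma_{\rm noise}=\sum_{k=1}^KQ(p_{k-1},u_k)+o(T).
\]

\emph{Batches of size $s$.} By~\eqref{eq:dM},
\begin{equation}
\delta(p+v,v)=M(p)+\eps_{p+1}+\cdots+\eps_{p+v}\qquad(v\le2s).
\label{eq:delta}
\end{equation}
So for $x\ge0$, the coefficient of $\eps_{p-x}$ in $Q(p,s)$ is $\ell\phi(x)+h(x+s)-h(x)=0$. Hence $Q(p,s)$ is a fixed linear combination of $\eps_{p+1},\ldots,\eps_{p+s}$. In $\sum_kQ(p_{k-1},s)$, the coefficient of $\eps_m$, for $m\le P$, depends only on which of $m-s,\ldots,m-1$ are batch boundaries. It is bounded and known when poll $m$ starts. There are at most $s$ terms with $m>P$. Lemma~\ref{lem:avg} therefore gives
\begin{equation}
\sum_{k=1}^KQ(p_{k-1},s)=o(T).
\label{eq:mart}
\end{equation}

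\emph{Changing the size by one.} With $q=p+u$,
\[
Q(p,u+1)-Q(p,u)=\mu\delta(q,u)+\mu_0\big[\delta(q+1,u+1)-\delta(q,u)-\eps_{q+1}\big]+\sum_{x\ge0}(h(x+1)-h(x))\eps_{q-x}.
\]
The bracket is zero for $u<2s$, by~\eqref{eq:delta}. For $u\ge2s$ it equals $-\xi_{q+1-2s}/n$, by~\eqref{eq:dM}. Consequently
\begin{equation}
|Q(p,u+1)-Q(p,u)|\ \le\ W(q):=|R(q)|+\frac{\mu+\mu_0}n\sum_{q-2s<m\le q}|\xi_m|,
\label{eq:incr}
\end{equation}
where $R(q)=\sum_{x=0}^{n-1}\rho(x)\eps_{q-x}$ and
\[
\rho(x)=\mu\phi(x)+h(x+1)-h(x)=\frac1n\left(\mu(n-x)-\ell\left\lceil\frac{n-x}s\right\rceil\right)\qquad(0\le x\le n).
\]
Note that $|\rho(x)|\le\mu_0/s+\ell/n\le C/s$.

\emph{A maximal bound.} The policy chooses where its batches begin, so we need to control $W$ uniformly over nearby positions. Let $W_b^*=\max\{W(q):bs\le q<(b+3)s\}$. We claim that
\begin{equation}
\|W_b^*\|_3\le C.
\label{eq:max}
\end{equation}
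Over this range, the second term of $W$ involves at most $5s$ of the $\xi_m$. Its maximum thus has norm at most $Cs\sqrt n/n\le C$. Next, $\|R(bs)\|_3\le C\sqrt n/s\le C$, and
\[
R(q+1)-R(q)=\rho(0)\eps_{q+1}-\frac\mu n\xi_{q+1}+\frac\ell n\sum_{r=0}^{L-1}\eps_{q-n+1+rs}.
\]
The first two terms have norm at most $C/s$. The sum of their absolute values over $3s$ steps therefore has norm at most $C$. For $s$ consecutive values of $q$, the third terms involve disjoint sets of the $\eps_m$, so they are independent and centered. By Doob's $L^3$ inequality and the Marcinkiewicz--Zygmund inequality, their largest absolute partial sum has norm at most $C(\ell/n)\sqrt{sL}\le C$. Applying this to three consecutive stretches of length $s$ proves~\eqref{eq:max}.

\emph{Summing over batches.} Consider a batch of size $u$ that starts after poll $p$. Let $d=|u-s|$ and $b=\lfloor p/s\rfloor$. By~\eqref{eq:incr},
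\[
|Q(p,u)-Q(p,s)|\le\min(d,s)\,W_b^*+\sum_{q=p+2s}^{p+u-1}W(q).
\]
In the last sum, use $W(q)\le\kappa s+W(q)^2/(\kappa s)$ and $s(u-2s)^+\le\psi(d)$. These ranges of $q$ are disjoint for different batches.

For the first term there are two cases. If $u\ge s/2$, then~\eqref{eq:young} bounds it by $\kappa\psi(d)+(W_b^*)^2/(2\kappa)$. At most two such batches have the same $b$. If $u<s/2$, then $\psi(d)\ge s^2/8$, and the term is at most
\[
sW_b^*\le\kappa s^2+\frac{(W_b^*)^3}{\kappa^2s}\le8\kappa\psi(d)+\frac{(W_b^*)^3}{\kappa^2s}.
\]
At most $s$ batches have the same $b$, because no batch is empty. Altogether,
\[
\sum_{k=1}^K|Q(p_{k-1},u_k)-Q(p_{k-1},s)|\le9\kappa\Psi+\sum_{b=0}^{\lfloor P/s\rfloor}\left(\frac{(W_b^*)^2}\kappa+\frac{(W_b^*)^3}{\kappa^2}\right)+\frac1{\kappa s}\sum_{q=0}^{P-1}W(q)^2 .
\]
The variables $W(q)$ and $W_b^*$ are fixed functions of finite windows of the iid sequence $(\eps_m)$, and do not depend on the policy. By~\eqref{eq:max} and the ergodic theorem, the last two terms total at most $C_\kappa P/s+o(T)$. Together with~\eqref{eq:mart}, this proves the lemma.
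\end{proof}

\begin{proof}[Proof of part (b)]
Insert Lemmas~\ref{lem:idle}--\ref{lem:noise} in~\eqref{eq:split}, and take $\kappa=\mu^2/2$ for the sum of the small quantities. For large $n$,
\[
\int_0^T(\Delta-\lambda)\ge\frac{\mu^2}2\Psi-C(K+T/s)-o(T).
\]
Every batch has $u_k\ge s/2$ or $\psi(d_k)\ge s^2/8$. Hence $K\le2P/s+8\Psi/s^2$. After this substitution the coefficient of $\Psi$ is still nonnegative for large $n$, so the integral is at least $-CT/s-o(T)$. By Lemma~\ref{lem:avg}, $\alpha\ge\lambda-C/s$ almost surely. The upper bound was obtained from~\eqref{eq:polls}.
\end{proof}

\section{Proof of Corollary~\ref{cor:tight}}
\label{app:cor}
The first assertion follows from~\eqref{eq:hom}. In the example, $s_0=3j/2$ is half an odd integer. By Theorem~\ref{thm:hom}(a) and~\eqref{eq:polls}, the minimum AoI in $M^{(s)}$ is
\[
\lambda_n+\frac{(s-s_0)^2}{2s}+\frac{3s}{8n}\,\omega(n/s).
\]
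For $s=s_0\pm\frac12$ we have $n/s=2j\mp2j/(3j\pm1)$, so $\omega(n/s)\to2/9$. The excess over $\lambda_n$ is then $(\frac1{12}+\frac1{24}+o(1))/j$. For every other $s$, convexity of $(s-s_0)^2/(2s)$ shows that the excess is at least $(\frac34-o(1))/j$.

Now poll by MAF and alternate the batch sizes $s_0-\frac12$ and $s_0+\frac12$. Their sum $3j$ divides $n$, so each sensor is polled exactly every $n+2j\mu_0=n+s_0$ time units. The delay from the start of a poll to its delivery, averaged over the sensors, is
\[
\mu_0+\frac1{2s_0}\sum_{u=s_0\pm1/2}\frac{u(u+1)}2=\mu_0+\frac{s_0+1}2+\frac1{8s_0}.
\]
The AoI is this delay plus $(n+s_0)/2$, which equals $\lambda_n+1/(12j)$. Subtracting proves the corollary.\hfill$\square$

\section{Proof of Theorem~\ref{thm:het}}
\label{app:het}
Let $V_i=v_1+\cdots+v_i$ and $V_0=0$. We have $w_i=v_ir_i=\mu_ir_i^2$ and $v_i=\mu_ir_i$. Because the $r_i$ are nonincreasing,
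\begin{equation}
\sum_{i=1}^nw_i\left(V_{i-1}+\frac{v_i}2\right)=\frac{S\gamma}2 .
\label{eq:gamma}
\end{equation}
The lower bound comes from an inequality that holds for every possible batch.

\begin{lemma}
\label{lem:dual}
There are numbers $\beta_1,\ldots,\beta_n$ with $\sum_iw_i\beta_i\ge S^2+S\sqrt{\gamma\mu_0}+3\mu_0/4$ and the following property. For any batch, with its polls in any order and repetitions allowed, and for any $Y_m\ge0$,
\begin{equation}
\sum_mw_{i_m}\left(\frac{Y_m^2}2+Y_m\tau_m\right)\ \ge\ \sum_mw_{i_m}\beta_{i_m}Y_m-\frac{S^2}2\Big(\mu_0+\sum_m\mu_{i_m}\Big),
\label{eq:dual}
\end{equation}
where the sums are over the polls of the batch.
\end{lemma}
\begin{proof}
Let $z>0$ solve $z^2(1+z/(2S))=\theta^2=\mu_0/\gamma$. Then $z\le\theta$, and so
\[
z\ge\theta\big(1+\theta/(2S)\big)^{-1/2}\ge\theta-\theta^2/(4S).
\]
Let $g$ be the continuous function on $[0,\infty)$ that has slope $-r_i$ on $[zV_{i-1},zV_i]$ and vanishes from $zS$ onwards. It is convex, nonincreasing and nonnegative, with $g(0)=z$. Integration by parts and~\eqref{eq:gamma} give $\int_0^\infty g=z^2S\gamma/2$.

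Let $x_i=z(V_{i-1}+v_i/2)$ be the midpoint of the $i$th linear piece, and set
\[
\beta_i=\mu_0+x_i+\frac{S+g(x_i)}{r_i}.
\]
By~\eqref{eq:gamma}, $\sum_iw_ix_i=zS\gamma/2$. The midpoint rule is exact on each piece, so $\sum_iv_ig(x_i)=z^{-1}\int g=zS\gamma/2$. Hence
\[
\sum_iw_i\beta_i=\mu_0+S^2+zS\gamma\ge S^2+S\sqrt{\gamma\mu_0}+\frac{3\mu_0}4 .
\]

Since $g$ lies above its tangent at $x_i$,
\[
r_i(\beta_i-\mu_0-y)=S+g(x_i)-r_i(y-x_i)\le S+g(y)\qquad(y\ge0).
\]
Take a poll $m$ of sensor $i$, and put $y_m=\tau_m-\mu_0$. Maximizing over $Y_m\ge0$, and then using that $g$ is nonincreasing, we get
\[
w_i\left((\beta_i-\tau_m)Y_m-\frac{Y_m^2}2\right)\le\frac{\mu_ir_i^2}2\big((\beta_i-\tau_m)^+\big)^2\le\frac{\mu_i}2\big(S+g(y_m)\big)^2\le\frac12\int_{y_m-\mu_i}^{y_m}(S+g)^2 .
\]
By the definition of $\tau_m$, these intervals of integration partition $[0,\sum_m\mu_{i_m}]$. As $g^2\le zg$, the sum over the batch is at most
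\[
\frac{S^2}2\sum_m\mu_{i_m}+\Big(S+\frac z2\Big)\int_0^\infty g=\frac{S^2}2\Big(\sum_m\mu_{i_m}+\mu_0\Big),
\]
where the equality follows from the choice of $z$. This is~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of the lower bound]
Sum~\eqref{eq:dual} over the batches completed by a time $T$ from Lemma~\ref{lem:avg}. By~\eqref{eq:wald} and~\eqref{eq:area},
\[
\int_0^T\Delta\ge\Big(\sum_iw_i\beta_i-\frac{S^2}2\Big)T-o(T).
\]
Dividing by $T$ gives the first inequality of~\eqref{eq:het}.
\end{proof}

\begin{proof}[Proof of the upper bound]
Extend the offset policy to all batches $k\in\mathbb Z$. The resulting sequence of batches is stationary, because rotation modulo one preserves the uniform distribution. Once every sensor has been delivered, the actual ages agree with the stationary ones. The processes $(I_{j,k})_k$ are independent for different $j$. In any fixed set of $h$ consecutive batches, the number of polls of sensor $j$ has mean $hf_j$ and differs from this mean by less than one. Hence, almost surely,
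\[
b_k/k\to\ell:=\mu_0+\sum_jf_j\mu_j\le\mu_0+\theta S,
\]
and~\eqref{eq:stat} applies. Independence also gives $\Var B_1\le\E X_0^2+\sum_jf_j\E X_j^2\le\nu\ell$, so
\begin{equation}
\frac{\E B_1^2}{2\ell}\le\frac\ell2+\frac\nu2 .
\label{eq:B2}
\end{equation}

Fix a sensor $i$, and let $-J$ be the last batch $k\le0$ that contains it. Both $J$ and $I_{i,1}$ are functions of $U_i$. For integers $h\ge0$ we have $\Pr(J\ge h)=(1-hf_i)^+=(1-h\theta r_i)^+$. So $J<1/f_i$ almost surely. By~\eqref{eq:sum} and $\omega(x)\le\min(1/4,x)$,
\begin{equation}
\E J+\frac12\le\frac1{2\theta r_i}+\min\left(\frac{\theta r_i}8,\frac12\right).
\label{eq:J}
\end{equation}

For $j\ne i$, let $N_j$ count the polls of $j$ that come after this poll of $i$ and before $b_0$. They lie in batches $-J,\ldots,0$ if $j<i$, and in batches $-J+1,\ldots,0$ if $j>i$. Given all the offsets, $B_1$ and $\Delta_i(b_0)$ are independent, with respective means
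\[
\mu_0+\sum_j\mu_jI_{j,1}\qquad\text{and}\qquad\mu_i+(J+1)\mu_0+\sum_{j\ne i}\mu_jN_j .
\]
Now condition on $U_i$ alone. These two expressions have conditional means $\ell+\mu_i(I_{i,1}-f_i)$ and
\[
a(J)=\mu_i+\mu_0+\sum_{j<i}f_j\mu_j+J(\ell-f_i\mu_i).
\]
Their conditional covariance is $\sum_{j\ne i}\mu_j^2\operatorname{Cov}(I_{j,1},N_j\mid U_i)$. Each $N_j$ is within one of its conditional mean, so this is at most $\sum_jf_j\mu_j^2\le\nu\ell$. Moreover, $J<1/f_i$ gives
\[
\E[(I_{i,1}-f_i)a(J)]=(\ell-f_i\mu_i)\,\E[(I_{i,1}-f_i)J]\le\ell\,\E[I_{i,1}J]\le\ell .
\]
It follows that
\[
\frac{\E[B_1\Delta_i(b_0)]}\ell\le\E a(J)+\mu_i+\nu\le\ell\,\E J+\theta V_{i-1}+\mu_0+2\mu_i+\nu .
\]

Add~\eqref{eq:B2}, multiply by $w_i$, and sum over $i$. Using~\eqref{eq:gamma}, \eqref{eq:J}, $\sum_iw_i/r_i=S$ and $\mu_a\le\nu$, we obtain
\begin{align*}
\AoI^{\rm offset}&\le(\mu_0+\theta S)\left(\frac S{2\theta}+\min\Big(\frac{\theta r_1}8,\frac12\Big)\right)+\frac{\theta S\gamma}2+\frac{9\nu}2\\
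&\le\frac{S^2}2+\left(\frac{\mu_0S}{2\theta}+\frac{\theta S\gamma}2\right)+\frac{\theta^2Sr_1}8+5\nu .
\end{align*}
Since $\theta^2=\mu_0/\gamma$, the expression in parentheses on the last line equals $S\sqrt{\gamma\mu_0}$. Since $\gamma\ge Sr_n$, we have $\theta^2Sr_1\le\chi\mu_0$. This proves the last inequality of~\eqref{eq:het}.
\end{proof}

\end{document}
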